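# Worst-Agent Drift: The Cost of Tracking with One Message per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Global Update Tracking (GUT), EXTRA and exact diffusion correct for heterogeneous data while sending one vector per round, whereas gradient tracking sends two. In mean square, the second vector appears to buy nothing. We show that it protects the worst agent. For every stable stationary linear method and every spectral gap, we determine the exponent $\theta$ for which the largest drift of an agent from the average model grows as $n^{\theta+o(1)}$ on undirected networks of $n$ agents. Decentralized SGD and gradient tracking have $\theta=0$. Every average-preserving one-message method with less heterogeneity bias than decentralized SGD has $\theta>0$. If it removes the bias, $\theta$ tends to the largest possible value $1/2$ as the gap shrinks, and polynomial drift occurs on every bounded-degree expander. This drift causes divergence on strongly convex quartic problems on which gradient tracking stays bounded.

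## 1 Introduction

In decentralized learning, $n$ agents train a common model by exchanging vectors with their neighbors. When their data differ, the local models of decentralized SGD (DSGD) [2] settle at a distance from their average. Gradient tracking (GT) [3, 4] removes this bias by sending a second vector in each round. EXTRA [5] and exact diffusion, also known as NIDS or $D^2$ [6–8], remove it with one vector. Aketi, Hashemi and Roy [1] proposed GUT to obtain the benefits of tracking at the communication cost of DSGD. Its parameter $\mu$ moves continuously from no correction to full correction.

The theory of these methods mostly concerns errors averaged over the agents. In that metric, the guarantees for exact diffusion are at least as good as those for GT [9], and recent analyses use the entire spectrum of the mixing matrix [10, 11]. For a single agent, a mean-square bound loses a factor $\sqrt n$. Colla and Hendrickx [12] noted that only such a conservative bound was available for the worst agent of EXTRA. They observed slower growth numerically in a finite-horizon setting. To our knowledge, the true growth rate was unknown. It matters because each agent evaluates gradients at its own model, so one agent far from the rest can destabilize training.

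The closest phenomena come from vehicle control. Strings of double integrators amplify disturbances [13], exponentially so under asymmetric coupling [14]. Second-order consensus can lose stability on growing directed networks [15], and serial consensus repairs this with additional communication [16]. Our networks are symmetric, and our methods are stable on them in mean square, uniformly in $n$. We ask: *when tracking comes without communication overhead, what happens to the worst agent?*

### 1.1 Contributions

- We find the exact worst-agent exponent of every stable stationary linear method, for every spectral gap (Theorem 1). The upper bound covers non-convex stochastic problems, and the lower bound uses noiseless quadratics.
- We show that one message cannot give both less bias than DSGD and subpolynomial drift (Corollary 1). For GUT we locate the threshold exactly (Corollary 3).
- We prove polynomial drift and divergence for bias-free one-message methods on every bounded-degree expander (Theorem 2 and Corollary 2).
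- We show that tuning such a method to the network restores the peak drift of GT only at a logarithmic cost in accumulated drift, and that this cost suffices (Theorem 3).

## 2 Background

The agents minimize $f=\frac1n\sum_i f_i$ over $\mathbb R^d$. Agent $i$ evaluates a stochastic gradient $g_i^t$ at $x_i^t$. These vectors form the rows of $G^t$ and $X^t$. Bars denote averages over agents. All agents start from the same point, which we take as the origin. We use the normalized norms
$$\|X\|_p=\Big(\frac1n\sum_i|x_i|^p\Big)^{1/p},\qquad \|X\|_\infty=\max_i|x_i|\le n^{1/p}\|X\|_p .$$

Given a mixing matrix $W$ and an averaging rate $\alpha\in(0,1]$, put $W_\alpha=(1-\alpha)I+\alpha W$. With step size $\eta$ and $\mu\in[0,1]$, the bias-correction form of GUT [1] run on $W_\alpha$ is
$$X^{t+1}=W_\alpha X^t+\mu(2W_\alpha-I)(X^t-X^{t-1})-\eta(G^t-\mu G^{t-1}).\tag{1}$$
Algorithm 1 of [1] evaluates gradients after mixing. Our results cover both versions (Appendix B).

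## 3 The Drift Exponent

Write $X(z)=\sum_{t\ge0}X^tz^t$, and define $G(z)$ likewise. A *scheme* is a pair of coprime real polynomials $A(z,\lambda)$, $B(z,\lambda)$ with $A(0,\lambda)=1$. It generates iterates by
$$A(z,W)X(z)=-\eta zB(z,W)G(z).\tag{2}$$
A scheme is *one-message* if $A$ and $B$ are affine in $\lambda$. This includes stationary linear methods with any finite number of buffers that gossip one vector per gradient (Appendix B). For such a scheme, write
$$A=A_0(z)+(1-\lambda)A_1(z),\qquad B=B_0(z)+(1-\lambda)B_1(z),\qquad \kappa=\frac{B_0(1)}{A_1(1)}.$$
We call $\kappa$ the *bias coefficient*. Under Assumptions 4 and 5 below, a constant gradient along an eigenvector with eigenvalue $\lambda$ produces a limiting drift of $-\eta\,(\kappa/(1-\lambda)+\text{const})$ times that gradient.

**Table 1.** Schemes, with $\ell=1-\alpha+\alpha\lambda$ and $\tilde\lambda=(1+\lambda)/2$.

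| Method | $A$ | $B$ | Messages | $\kappa$ |
|---|---|---|---|---|
| DSGD | $1-\lambda z$ | $\lambda$ | 1 | $1$ |
| GUT | $1-\ell z-\mu(2\ell-1)z(1-z)$ | $1-\mu z$ | 1 | $(1-\mu)/\alpha$ |
| EXTRA | $1-\tilde\lambda z(2-z)$ | $1-z$ | 1 | $0$ |
| Exact diffusion | $1-\tilde\lambda z(2-z)$ | $\tilde\lambda(1-z)$ | 1 | $0$ |
| GT | $(1-\lambda z)^2$ | $\lambda(1-z)$ | 2 | no bias |

The exponent compares two subsets of the complex plane. The first is the *unstable set* of the scheme,
$$U=\{\lambda\in\mathbb C: A(z,\lambda)=0\text{ for some }|z|<1\}.$$
The second depends only on the spectral gap $\rho\in(0,1)$. Let
$$E(a,s)=\Big\{\frac{\cosh(s'+i\omega)}{\cosh a}:0\le s'\le s,\ \omega\in\mathbb R\Big\}.$$
This is the filled ellipse with semi-axes $\cosh s/\cosh a$ and $\sinh s/\cosh a$. Define $a_0>0$ by $\cosh a_0=1/(1-\rho)$. For $0\le\delta<1$, put
$$\Sigma_\delta=\bigcup_{a\ge a_0}E(a,\delta a).$$
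These sets increase from $\Sigma_0=[-(1-\rho),1-\rho]$ and exhaust the open unit disc. The *drift exponent* is
$$\theta(\rho)=\frac{1-\delta^*}{2},\qquad \delta^*=\sup\{\delta\in[0,1):\Sigma_\delta\cap U=\emptyset\}.\tag{3}$$

The definition is motivated by trees. The ellipse $E(a,(1-2/p)a)$ is the $\ell^p$ spectrum of simple random walk on a regular tree with branching number $e^{2a}$ [17]. A symmetric matrix has real eigenvalues, but in $\ell^p$ it can behave as though it had complex ones.

## 4 Drift Guarantees

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Heterogeneity and noise).** For all $i,x,t$, we have $|\nabla f_i(x)-\nabla f(x)|\le\zeta$ and $\mathbb E|g_i^t-\nabla f_i(x_i^t)|^p\le\sigma^p$.

**Assumption 3 (Mixing matrix).** $W$ belongs to the set $\mathcal W(n,\rho)$ of symmetric, nonnegative, stochastic $n\times n$ matrices whose eigenvalues on $\mathbf 1^\perp$ have modulus at most $1-\rho$.

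**Assumption 4 (Stability).** $A(z,\lambda)\ne0$ for $|z|\le1$ and $-1<\lambda<1$.

**Assumption 5 (Average preservation).** $A(z,1)=(1-z)B(z,1)$, that is, $\bar x^{t+1}=\bar x^t-\eta\bar g^t$.

Assumption 2 bounds each agent separately, so large drift cannot come from one outlying dataset. All schemes in Table 1 satisfy Assumptions 4 and 5, provided that $\alpha\le(1+\mu)/(1+4\mu)$ for GUT. We say that $W$ has *degree* at most $\Delta$ if each agent has at most $\Delta$ neighbors, counting itself.

The lower bounds use the noiseless scalar problems
$$f_i(x)=\tfrac12x^2+b_ix,\qquad |b_i|\le1,\qquad \sum_ib_i=0.\tag{4}$$
Here $L=\zeta=1$. Every agent starts at the global minimizer, and $\bar x^t=0$ for all $t$.

**Theorem 1 (Exact exponent).** Fix $\rho$ and a scheme satisfying Assumption 4. Then $\theta=\theta(\rho)<1/2$, and the following hold.

(a) Let $2\le p<\infty$ and $1/p>\theta$. There is a constant $C$, depending only on the scheme, $\rho$ and $p$, such that under Assumptions 1–3, for $\eta\le1/(CL)$ and all $t$,
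$$\big(\mathbb E\|X^t-\bar X^t\|_p^p\big)^{1/p}\le C\eta(\zeta+\sigma).$$
Consequently, $\mathbb E\max_i|x_i^t-\bar x^t|\le C\eta(\zeta+\sigma)n^{1/p}$.

(b) Let $0<\theta'<\theta$. There is $\eta_0>0$ such that, for every large $n$, some $W\in\mathcal W(n,\rho)$ has the following property. For each $\eta\le\eta_0$, some problem (4) gives
$$\sup_t\max_i|x_i^t-\bar x^t|\ge\eta n^{\theta'}.$$
The same holds for some $W\in\mathcal W(n,\rho')$ of degree at most $\Delta$, where $\rho'>0$ and $\Delta$ do not depend on $n$.

Thus $1/\theta$ is a critical moment. The consensus error has a bound independent of $n$ in every moment below $1/\theta$, and in no moment above it.

**Corollary 1 (One message versus two).** Under Assumption 4, $\theta(\rho)=0$ if and only if $U$ misses the open unit disc. In particular, DSGD and GT have $\theta=0$. For a one-message scheme that also satisfies Assumption 5:

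(a) if $\kappa<1$, then $\theta(\rho)>0$ for every $\rho$;

(b) if $\kappa=0$, then $\theta(\rho)\to1/2$ as $\rho\to0$.

So for every $\varepsilon>0$, every such scheme with $\kappa=0$ has drift $\eta n^{1/2-\varepsilon}$ on some family of bounded-degree expanders. The next theorem shows that polynomial drift requires no special graph.

**Theorem 2 (Every expander).** Fix $\rho$, $\Delta$ and a one-message scheme satisfying Assumptions 4 and 5, with $\kappa<2\rho/\log\Delta$. There are $c_0,\eta_0>0$ such that the following holds for large $n$. For every $W\in\mathcal W(n,\rho)$ of degree at most $\Delta$ and every agent $o$, there is a problem (4), with only two distinct values of $b_i$, such that
$$\sup_t|x_o^t|\ge\eta n^{c_0}\qquad\text{for all }\eta\le\eta_0 .$$

In this problem, the agents in a ball around $o$ hold one loss and all the others hold a second loss. If the loss of $o$ is only locally smooth, its drift becomes divergence.

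**Corollary 2 (Divergence).** In the setting of Theorem 2, suppose also that $B(0,\lambda)>0$ on $[0,1]$. Add $x^4/4$ to $f_o$, and add independent noise, uniform on $[-1,1]$, to the gradients of agent $o$. There is $c>0$ such that, for large $n$ and $n^{-c}\le\eta\le c/\log^2n$:

(a) under the one-message scheme, $|x_o^t|\to\infty$ with probability at least $1-n^{-c}$;

(b) under DSGD and GT, every iterate stays in $[-1,1]$.

The hypotheses hold for EXTRA, for exact diffusion, and for stable GUT with $1-\mu<2\alpha\rho/\log\Delta$. All proofs are in Appendix A.

## 5 Case Studies

### 5.1 Global Update Tracking

**Corollary 3.** GUT satisfies Assumption 4 if and only if $\alpha\le(1+\mu)/(1+4\mu)$. In that range,
$$\theta(\rho)=0\quad\Longleftrightarrow\quad\alpha\le\frac{(1-\mu)^2}{1-3\mu+4\mu^2}.$$

At the value $\mu=0.9$ used in [1], stability permits $\alpha\le19/46$, while subpolynomial drift requires $\alpha\le1/154$.

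### 5.2 EXTRA and Exact Diffusion

For both methods, $A$ vanishes at $z=(40-9i)/41$ and $\lambda=(38+9i)/(42+9i)$. Since $|z|=1$, this $\lambda$ lies in the closure of $U$ (Appendix A.1). Substitution shows that it is interior to $E(a,0.22a)$ for $a=\frac12\log2$. As $1-1/\cosh a>0.057$, we obtain $\theta(\rho)\ge0.39$ whenever $\rho\le0.057$.

### 5.3 Tuning to the Network

So far the scheme was fixed as $n$ grew. We now let its coefficients and memory depend on $W$. For linear losses $f_i(x)=b_ix$ with $\bar b=0$, define the peak drift and the accumulated root-mean-square drift by
$$M=\sup_{b\ne0}\frac{\sup_t\|X^t\|_\infty}{\eta\|b\|_\infty},\qquad S=1+\sup_{b\ne0}\frac{\sum_t\|X^t\|_2}{\eta\|b\|_2}.$$

**Theorem 3 (Cost of tuning).** Fix $\rho$ and $\Delta$. There are $c,C>0$ such that, for large $n$ and every $W\in\mathcal W(n,\rho)$ of degree at most $\Delta$, every one-message scheme satisfying Assumptions 4 and 5 with $S<\infty$ obeys
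$$M\ge cS\,n^{c/S}-C(S+\log n).$$
In particular, $M=O(\log n)$ forces $S=\Omega(\log n)$. Some such scheme attains $M,S=O(\log n)$. GT attains $M=O(\log n)$ with $S=O(1)$.

## 6 Discussion and Limitations

A one-message scheme with bias coefficient $\kappa$ responds to slow signals like gossip run $1/\kappa$ times faster. On an expander, gossip already moves outward at a positive speed, and no message travels more than one hop per round. The scheme can imitate faster gossip only through large values of opposite signs. The proof of Theorem 2 makes this precise, in the spirit of Carne's comparison of random walks with waves [18].

The results concern the worst placement of data. For independent random signs $b_i$, Hoeffding's inequality gives a maximal drift of $O(\eta\sqrt{\log n})$ at any fixed time, with high probability. Random partitions therefore need not reveal the effect. Our bounds are asymptotic and make no prediction for the 16–40 agents studied in [1]. We report no experiments.

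Stationarity is essential, since GT can send its two vectors in alternate rounds at half the speed. The endpoint $p=1/\theta$ of Theorem 1 remains open.

## 7 Conclusion

The worst-agent drift of a stationary linear method is determined by where its unstable set meets a family of tree spectra. With one message per gradient, any reduction of the bias coefficient below that of DSGD makes this drift polynomial in the network size. With two messages, the bias can be removed while the drift stays subpolynomial.

## A Proofs

Positive constants $c,C$ may change from line to line. They never depend on $n$, $W$, $\eta$ or $t$.

### A.1 Preliminaries

**The unstable set.** By Hurwitz's theorem, $U$ is open. Let $U'$ be the closed set defined like $U$ but with $|z|\le1$. Suppose $A(z_0,\lambda_0)=0$ with $|z_0|=1$. By Assumption 4, $A(z_0,\cdot)\not\equiv0$. Hence $A(sz_0,\cdot)$ has roots tending to $\lambda_0$ as $s\uparrow1$, and so $U'=\overline U$.

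The compact interval $\Sigma_0$ misses $U'$, and $\Sigma_\delta\to\Sigma_0$ in Hausdorff distance as $\delta\downarrow0$. Therefore $\delta^*>0$ and $\theta<1/2$.

**Quadratic losses.** Put
$$A^\eta=A+\eta zB,\qquad H^\eta=\frac{zB}{A^\eta}=\sum_{t\ge1}h^\eta_t(\lambda)z^t .$$
Each $h_t^\eta$ is a polynomial, of degree at most $t$ for a one-message scheme. We omit the superscript when $\eta=0$. On problem (4), $G^t=X^t+b$, so
$$X(z)=-\frac{\eta}{1-z}H^\eta(z,W)\,b.\tag{5}$$
By compactness, there are $\eta_0,\varepsilon\in(0,1)$ such that $A^\eta\ne0$ for $0\le\eta\le\eta_0$, $|z|\le1+\varepsilon$ and $\lambda\in\Sigma_0$. Cauchy's estimate then gives
$$|h_t^\eta(\lambda)|\le C(1+\varepsilon)^{-t}\qquad(\lambda\in\Sigma_0).\tag{6}$$
Under Assumption 5, $h^\eta_t(1)=(1-\eta)^{t-1}$.

**Signs.** Consider a one-message scheme satisfying Assumptions 4 and 5. By continuity from $z=0$, we have $A(z,\lambda)>0$ for $z\in[0,1]$ and $\lambda\in(-1,1)$. Hurwitz's theorem, applied as $\lambda\uparrow1$, shows that $A_0$ has no zero in the open disc. Thus $A_0=(1-z)B_0>0$ on $[0,1)$, and $A_1(1)=A(1,0)>0$. Consequently,
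$$A_0/A_1=\kappa(1-z)+O((1-z)^2).\tag{7}$$

**Mixing.** For $\bar v=0$,
$$\|W^tv\|_\infty\le\min\{1,\sqrt n(1-\rho)^t\}\|v\|_\infty.\tag{8}$$

### A.2 Proof of Theorem 1(a)

Fix $p\in[2,\infty)$ and $\delta=1-2/p$.

**Lemma 1.** The set
$$K=\{(1/\cosh a,\nu):a\ge0,\ \nu\in E(a,\delta a)\}\cup\{(0,0)\}$$
is compact and convex. Hence so is $\Sigma_\delta$, the projection of $K\cap\{(x,\nu):x\le1-\rho\}$.

*Proof.* Let $T(y)=\cosh(\delta\operatorname{arccosh}y)$ for $y\ge1$. Its derivative $T'(\cosh a)=\delta\sinh(\delta a)/\sinh a$ is nonincreasing, because $\delta\coth(\delta a)\le\coth a$ when $\delta>0$. So $T$ is concave.

The slice of $K$ at $x\in(0,1]$ is convex. Its support function in the direction $e^{i\omega}$ is
$$x\sqrt{T(1/x)^2-\sin^2\omega}.$$
The map $u\mapsto\sqrt{u^2-\sin^2\omega}$ is concave and increasing on $[1,\infty)$. The support function is therefore the perspective of a concave function, and is concave in $x$. It tends to $0$ uniformly as $x\downarrow0$, since $\delta<1$. Both claims follow. ∎

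The next lemma uses the reduction of a numerical range to pairs of points, a classical technique for Markov semigroups [19]. Lemma 1 allows us to incorporate the spectral gap without loss.

**Lemma 2.** For every $\varepsilon>0$ there is $C=C(p,\rho,\varepsilon)$ such that
$$\|v\|_p\le C\|(\lambda I-W)v\|_p$$
whenever $W\in\mathcal W(n,\rho)$, $v\in\mathbb C^n$, $\bar v=0$ and $\operatorname{dist}(\lambda,\Sigma_\delta)\ge\varepsilon$.

*Proof.* Normalize $\|v\|_p=1$, and let $\phi_i=|v_i|^{p/2}$, so that $\|\phi\|_2=1$. With $*$ denoting complex conjugation, define
$$x=\frac1n\sum_{i,j}W_{ij}\phi_i\phi_j,\qquad \nu=\frac1n\sum_{i,j}W_{ij}|v_i|^{p-2}v_i^*v_j .$$
Hölder's inequality gives $|\lambda-\nu|\le\|(\lambda I-W)v\|_p$.

The weights $W_{ij}(\phi_i^2+\phi_j^2)/(2n)$ sum to one. By symmetry of $W$, the pair $(x,\nu)$ is the average, with these weights, of
$$\left(\frac{2\phi_i\phi_j}{\phi_i^2+\phi_j^2},\ \frac{|v_i|^{p-2}v_i^*v_j+|v_j|^{p-2}v_j^*v_i}{\phi_i^2+\phi_j^2}\right).$$
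If exactly one of $v_i,v_j$ vanishes, this pair is $(0,0)$. If neither does, order them so that $\phi_i/\phi_j=e^a\ge1$, and let $\omega=\arg(v_i^*v_j)$. The pair then equals $(1,\cosh(\delta a+i\omega))/\cosh a$. By Lemma 1, $(x,\nu)\in K$.

The spectral gap gives $x\le1-\rho+\bar\phi^2$. Scale $(x,\nu)$ toward $(0,0)\in K$ by the factor $(1-\rho)/(1-\rho+\bar\phi^2)$. Since $|\nu|\le1$, this shows that
$$\operatorname{dist}(\nu,\Sigma_\delta)\le\bar\phi^2/(1-\rho).$$
If $\bar\phi^2\le\varepsilon(1-\rho)/2$, then $|\lambda-\nu|\ge\varepsilon/2$ and we are done.

Otherwise $\|v\|_{p/2}=\bar\phi^{2/p}\ge c$. This implies $\|v\|_2\ge c'$: directly if $p\le4$, and by interpolating $\|v\|_{p/2}$ between $\|v\|_2$ and $\|v\|_p=1$ if $p>4$. The spectrum of $W$ on $\mathbf1^\perp$ lies in $\Sigma_\delta$, so
$$\|(\lambda I-W)v\|_p\ge\|(\lambda I-W)v\|_2\ge\varepsilon c'.\qquad∎$$

Now suppose $1/p>\theta$, so that $\delta<\delta^*$. For $\delta<\delta'<\delta^*$, the set $\Sigma_\delta$ lies in the interior of $\Sigma_{\delta'}$, which misses $U$. Hence $\Sigma_\delta$ misses $U'$. By compactness, there is $\varepsilon>0$ such that $A\ne0$ whenever $|z|\le1+\varepsilon$ and $\operatorname{dist}(\lambda,\Sigma_\delta)\le\varepsilon$. For these $\lambda$ we have $|h_t(\lambda)|\le C(1+\varepsilon)^{-t}$.

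On $\mathbf1^\perp$, write
$$h_t(W)=\frac1{2\pi i}\oint h_t(\lambda)(\lambda I-W)^{-1}d\lambda$$
along the convex curve $\operatorname{dist}(\lambda,\Sigma_\delta)=\varepsilon$. By Lemma 2, the $\ell^p$ operator norms of $h_t(W)$ on $\mathbf1^\perp$ sum to at most a constant $C_1$. The same bounds hold for matrices $V$ with rows in $\mathbb R^d$ and $\bar V=0$. To see this, apply them to $Vu$ for a standard Gaussian $u\in\mathbb R^d$ and average the $p$-th powers.

Let $e_t=(\mathbb E\|X^t-\bar X^t\|_p^p)^{1/p}$. By (2),
$$X^t-\bar X^t=-\eta\sum_{j=1}^th_j(W)(G^{t-j}-\bar G^{t-j}).$$
Comparing each $g_i^s$ with $\nabla f(\bar x^s)$ gives
$$(\mathbb E\|G^s-\bar G^s\|_p^p)^{1/p}\le2(Le_s+\zeta+\sigma).$$
Therefore $e_t\le2C_1\eta(L\max_{s<t}e_s+\zeta+\sigma)$. For $\eta\le1/(4C_1L)$, induction yields $e_t\le4C_1\eta(\zeta+\sigma)$. ∎

### A.3 Proof of Theorem 1(b)

We construct an approximate eigenvector with an unstable eigenvalue, and then apply the standard pseudospectral argument for transient growth [20].

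**Choice of eigenvalue.** Since $\delta^*<1-2\theta'$, the open set $U$ meets the interior of $E(a,\delta a)$ for some $a>a_0$ and $\delta<1-2\theta'$. The coprime polynomials $A,B$ have finitely many common zeros. We can therefore choose $\lambda_0\in E(a,\delta a)$ and $0<|z_0|<1$ with
$$A(z_0,\lambda_0)=0,\qquad B(z_0,\lambda_0)\ne0.$$
Note that $|\lambda_0|<1$.

**The network.** Let $q=e^{2a}$ and $D=\lfloor\log_qn-\sqrt{\log n}\rfloor$. Define $N$ by $N\sum_{j=0}^Dq^j=n-D-1$, so that $N\to\infty$. Partition the agents into levels $V_0,\dots,V_D$ of sizes $N_j\in[Nq^j,Nq^j+2]$.

Let $P_0$ be the walk on $\{0,\dots,D\}$ that moves up with probability $q/(q+1)$ and down otherwise, staying in place when a move is impossible. It is reversible with respect to $q^j$. Its nontrivial eigenvalues are $\cos(\pi l/(D+1))/\cosh a$ for $1\le l\le D$ [21]. Define a stochastic matrix $P$ by
$$I-P=\operatorname{diag}(Nq^j/N_j)(I-P_0).$$
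It is reversible with respect to $N_j$. By the Courant–Fischer theorem, the eigenvalues of $I-P$ are within a factor $1+o(1)$ of those of $I-P_0$.

Set $W_{xy}=P_{jl}/N_l$ for $x\in V_j$ and $y\in V_l$. This matrix is symmetric and stochastic. Its eigenvalues are those of $P$ together with zeros. Since $a>a_0$, we have $W\in\mathcal W(n,\rho)$ for large $n$.

**The approximate eigenvector.** Set $v_0=1$ and solve $(Pv)_j=\lambda_0v_j$ successively for $0\le j<D$. Then $v_1=O(1)$. For $j\ge1$, the coefficients of this recurrence are uniformly within $o(1)$ of those of
$$qv_{j+1}+v_{j-1}=(q+1)\lambda_0v_j.$$
Write $\lambda_0\cosh a=\cosh(s+i\omega)$ with $0\le s\le\delta a$. The characteristic roots are $e^{-a\pm(s+i\omega)}$. For any $\varepsilon>0$, the limiting transfer matrix therefore has norm at most $e^{-(1-\delta)a}+\varepsilon$ in a suitable fixed norm. Hence
$$|v_{D-1}|+|v_D|\le e^{-(1-\delta)aD+o(D)}=n^{-(1-\delta)/2+o(1)}=:\varepsilon_n .$$

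Extend $v$ to the agents, constant on each level. The residual $(W-\lambda_0I)v$ is supported on $V_D$ and is $O(\varepsilon_n)$ there. Averaging it gives $(1-\lambda_0)\bar v=O(\varepsilon_n)$. After subtracting the mean, we have
$$\bar v=0,\qquad\|v\|_\infty\ge\tfrac12,\qquad\|(W-\lambda_0I)v\|_\infty\le C\varepsilon_n.$$
Since $W$ is a contraction in $\ell^\infty$, every polynomial $Q$ of bounded degree and coefficients satisfies
$$\|Q(W)v-Q(\lambda_0)v\|_\infty\le C\varepsilon_n.\tag{9}$$

**The data.** For small $\eta$, the polynomial $A^\eta(\cdot,\lambda_0)$ has a root $z_\eta$ close to $z_0$. Put $b=A^\eta(z_\eta,W)v$. Then $\bar b=0$, and $\|b\|_\infty\le C\varepsilon_n$ by (9). By (5) and (6), the response to this complex vector satisfies
$$X(z_\eta)=-\frac{\eta z_\eta}{1-z_\eta}B(z_\eta,W)v.$$
Applying (9) again gives
$$\sup_t\|X^t\|_\infty\ge(1-|z_\eta|)\|X(z_\eta)\|_\infty\ge c\eta .$$
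Take the real or imaginary part of $b$ and rescale it to have maximum norm one. The resulting problem (4) has drift at least $c\eta/\varepsilon_n\ge\eta n^{\theta'}$.

**Bounded degree.** Identify the agents $x\in V_j$ with the intervals $I_x$ of an equal partition of $[0,1]$. Now set
$$W_{xy}=N_jP_{jl}|I_x\cap I_y|\qquad(x\in V_j,\ y\in V_l).$$
On $V_D\times V_D$, use $P_{DD}W'$ instead, where $W'$ is a lazy symmetric walk on a bounded-degree expander. The new $W$ is symmetric and stochastic, and has bounded degree. It acts as before on vectors that are constant on levels. So only a uniform spectral gap remains to be proved.

Let $\psi=e^{-aj}$ on $V_j$. Direct substitution gives $W\psi\le(1-c)\psi$ outside $V_D$, and $W\psi\le e^a\psi$ on $V_D$. For real $u$, the arithmetic–geometric mean inequality gives $|u^\top Wu|\le\sum_xu_x^2(W\psi)_x/\psi_x$. Therefore
$$u^\top(I\pm W)u\ge c\sum_{x\notin V_D}u_x^2-e^a\sum_{x\in V_D}u_x^2 .$$
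Also, $u^\top(I\pm W)u=\frac12\sum_{x,y}W_{xy}(u_x\pm u_y)^2$. Keeping only the terms inside $V_D$ gives
$$u^\top(I\pm W)u\ge c\sum_{x\in V_D}u_x^2 .$$
This holds for all $u$ with the plus sign, and on the hyperplane $\sum_{V_D}u_x=0$ with the minus sign. Combining the two inequalities and applying Courant–Fischer gives a gap $\rho'>0$ independent of $n$. ∎

### A.4 Proof of Corollary 1

Each $\Sigma_\delta$ lies in the open unit disc. If $|\lambda|<1$, choose $a\ge a_0$ with $\tanh a>|\lambda|$; then $\lambda\in E(a,\delta a)$ for $\delta$ near $1$. This proves the criterion. For DSGD and GT, $U=\{|\lambda|>1\}$.

(a) The function $\varphi=A_1/(A_0+A_1)$ is holomorphic near the closed disc, by Assumption 4 at $\lambda=0$. Since $A=(A_0+A_1)(1-\lambda\varphi)$,
$$\theta=0\quad\Longleftrightarrow\quad|\varphi|\le1\text{ on the disc}.\tag{10}$$
Also $\varphi(0)=0$. If $\theta=0$, the Schwarz lemma gives $1+A_0/A_1=1/\varphi\ge1/z$ for real $z<1$ near $1$. By (7), $\kappa\ge1$.

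(b) If $\kappa=0$, then $A_0/A_1$ has a zero of order $m\ge2$ at $1$ and is positive just to its left. Hence $A_0/A_1=\chi^m$ near $1$, where $\chi(z)=c(1-z)+O((1-z)^2)$ with $c>0$.

Fix $\delta\in(0,1)$ and consider the point
$$\lambda_a=\frac{\cosh(\delta a+ia)}{\cosh a}=1+\frac{a^2}2(\delta^2-2+2i\delta)+O(a^4)\in E(a,\delta a).$$
As $a\downarrow0$, the argument of the principal root $(\lambda_a-1)^{1/m}$ tends to a limit in $(0,\pi/2)$. For small $a$, the point $z=\chi^{-1}((\lambda_a-1)^{1/m})$ therefore lies in the open disc, and $A(z,\lambda_a)=0$. Fix such an $a$. Then $\delta^*\le\delta$ whenever $\rho\le1-1/\cosh a$. Since $\delta$ was arbitrary, the claim follows. ∎

### A.5 Proof of Theorem 2

Let $k=\lfloor\log_\Delta(n/4)\rfloor$ and $\tau=\lceil\log(4\sqrt n)/\rho\rceil$, so that $k/\tau\to2\rho/\log\Delta$. Let $F$ be the set of agents at distance greater than $k$ from $o$. Then $|F|\ge3n/4$. By (8), $(W^j\mathbf1_F)_o\ge1/2$ for $j\ge\tau$. Thus, for $r>0$,
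$$r\big(((1+r)I-W)^{-1}\mathbf1_F\big)_o=r\sum_{j\ge0}\frac{(W^j\mathbf1_F)_o}{(1+r)^{j+1}}\ge\frac12(1+r)^{-\tau}.\tag{11}$$

Take $b=\mathbf1_F-(|F|/n)\mathbf1$, and let $M_o=\sup_t|x_o^t|/\eta$. Put $u_t=\sum_{j\le t}(h_j^\eta(W)\mathbf1_F)_o$. Since $\deg h_j^\eta\le j$, we have $u_t=0$ for $t\le k$. By (5) and $0\le h^\eta_j(1)\le1$, we also have $|u_t|\le M_o+t$. Hence, for $0<z<1$,
$$\frac{(H^\eta(z,W)\mathbf1_F)_o}{1-z}=\sum_{t>k}u_tz^t\le z^{k+1}\Big(\frac{M_o+k}{1-z}+\frac1{(1-z)^2}\Big).\tag{12}$$

Write $A_j^\eta=A_j+\eta zB_j$ for $j=0,1$. Partial fractions in $\lambda$ give
$$H^\eta=\frac{zB_1}{A_1^\eta}+\frac{\beta}{1+r-\lambda},\qquad r=\frac{A_0^\eta}{A_1^\eta},\qquad \beta=\frac{zB_0\,(A_1-(1-z)B_1)}{(A_1^\eta)^2}.$$
By Appendix A.1 and the hypothesis on $\kappa$, we can fix $z<1$ such that, at $\eta=0$,
$$A_1^\eta>0,\qquad r>0,\qquad\beta>0,\qquad\log(1+r)<\frac{2\rho}{\log\Delta}\log\frac1z .$$
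These strict inequalities persist uniformly for small $\eta$. The term independent of $\lambda$ contributes nothing to (12), since $o\notin F$. Combining (11) and (12),
$$M_o+k\ge c\,z^{-k}(1+r)^{-\tau}\ge n^{2c_0}$$
for some $c_0\in(0,1)$ and all large $n$. Since $k=O(\log n)$, the theorem follows. ∎

### A.6 Proof of Corollary 2

(a) Write $x_t=x_o^t$, let $\xi_t$ be the noise, and let $\tilde x_t$ be the trajectory of $o$ in Theorem 2. With $m_j=(h^\eta_j(W))_{oo}$,
$$x_t=\tilde x_t-\eta\sum_{j=1}^tm_j(x_{t-j}^3+\xi_{t-j}).$$
Assume $n^{-c_0/16}\le\eta\le\eta_0$. The spectral theorem and (6) give $\sum_j|m_j|\le C+1/(n\eta)\le C'$. Moreover, $m_1=B(0,W_{oo})\ge c$.

Let $R=n^{c_0/4}$. If $|x_t|\le R$ for all $t$, then
$$n^{c_0}\le\sup_t|\tilde x_t|/\eta\le R/\eta+C(R^3+1),$$
which is false for large $n$. So $|x_t|$ exceeds $R$ at some time, for every realization of the noise.

The variable $y_t=x_t+\eta m_1\xi_{t-1}$ is measurable with respect to $\mathcal F_t=\sigma(\xi_0,\dots,\xi_{t-2})$. The first time at which $|y_t|\ge R/2$ is therefore a finite stopping time. Condition on $\mathcal F_t$, with $|y_t|\ge R/2$. Then $y_{t+1}$ is a function of $\xi_{t-1}\in[-1,1]$ with derivative
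$$3\eta^2m_1^2(y_t-\eta m_1\xi_{t-1})^2-\eta m_2\ge c\eta^2y_t^2,$$
where we used $\eta R^2\to\infty$. Consequently,
$$\mathbb P\big(|y_{t+1}|<2|y_t|\ \big|\ \mathcal F_t\big)\le\frac C{\eta^2|y_t|}.$$
Summing over the first failure to double gives probability at most $C/(\eta^2R)\le Cn^{-c_0/8}$. If there is no failure, $|y_t|\to\infty$, and hence $|x_t|\to\infty$.

(b) DSGD has $h_t=\lambda^t$, and GT has $h_t=t\lambda^t-(t-1)\lambda^{t-1}$. By (8), the $\ell^\infty$ operator norms of $h_t(W)$ on $\mathbf1^\perp$ sum to $O(\log^2n)$.

Suppose all iterates before time $t$ lie in $[-1,1]$. The gradients are then bounded by $4$, so $\|X^t-\bar X^t\|_\infty\le C\eta\log^2n\le1/2$. The recursion
$$\bar x^{s+1}=(1-\eta)\bar x^s-\eta\big((x_o^s)^3+\xi_s\big)/n$$
gives $|\bar x^t|\le2/n$. Induction completes the proof. ∎

### A.7 Proof of Corollary 3

For $\ell<1$, the quadratic $y^2-(\ell+\mu(2\ell-1))y+\mu(2\ell-1)$ is positive at $y=1$ and has constant term below $1$. By the Jury criterion, both roots lie in the open disc exactly when it is positive at $y=-1$. This means $\ell>(2\mu-1)/(1+4\mu)$. Requiring this for all $\ell\in(1-2\alpha,1)$ gives the first claim.

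For GUT, $A_0=(1-z)(1-\mu z)$ and $A_1=\alpha z(1+2\mu-2\mu z)$. On $|z|=1$, with $u=1-\operatorname{Re}z\in[0,2]$, expansion gives
$$|A_0+A_1|^2-|A_1|^2=2u\big[(1-\mu)^2-\alpha(1-3\mu+4\mu^2)+2\mu(1-2\alpha)u\big].$$
By (10) and the maximum principle, $\theta=0$ exactly when the bracket is nonnegative on $[0,2]$. The bracket is affine in $u$. At $u=2$ it equals $(1+\mu)(1+\mu-\alpha(1+4\mu))$, which is nonnegative by stability. Its value at $u=0$ gives the stated condition. ∎

### A.8 Proof of Theorem 3

In this proof, constants depend only on $\rho$ and $\Delta$.

**Two separated eigenvalues.** The spectral gap gives $1-W_{ii}\ge\rho/2$, so $\sum_{j\ne i}W_{ij}^2\ge\rho^2/(4\Delta)$. Let $[m-s,m+s]$ be the smallest interval containing the nontrivial eigenvalues. Then
$$\frac{\rho^2}{4\Delta}\le\frac1n\|W-mI\|_F^2\le\frac4n+s^2 .$$
For large $n$, the matrix $I-W$ thus has eigenvalues $\gamma_1,\gamma_2\in[\rho,2]$ with $|\gamma_1-\gamma_2|\ge c$.

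**Lower bound.** Set $1-z=c_1/S$ for a small constant $c_1$, and let $\varepsilon=S(1-z)^2$. Define $Q(\gamma)=(1-z)H(z,1-\gamma)/z$. If $b$ is an eigenvector for $\gamma_j$, then
$$X(z)=-\frac{\eta zQ(\gamma_j)}{(1-z)^2}\,b.$$
Since $\|X(z)\|_2\le z\eta S\|b\|_2$, we get $|Q(\gamma_j)|\le\varepsilon$. By Assumption 5,
$$\frac1{1-Q(\gamma)}=\beta_1+\frac{\beta_0}\gamma,\qquad\beta_j=\frac{A_j}{A_1-(1-z)B_1}.$$
The denominator is nonzero, since otherwise $Q\equiv1$. Evaluating at $\gamma_1$ and $\gamma_2$ gives $\beta_0=O(\varepsilon)$ and $\beta_1=1+O(\varepsilon)$.

Thus $r=A_0/A_1$ satisfies $0<|r|\le C\varepsilon<\rho$. Since $1+\gamma_1/r=A(z,1-\gamma_1)/A_0>0$, we have $r>0$. Now
$$Q(\gamma)=1-\frac1{\beta_1}+\frac r{\beta_1(r+\gamma)}.$$
Inequality (12) holds for linear losses with $H$ and $M$ in place of $H^\eta$ and $M_o$. Together with (11) and $0<\beta_1\le2$, it gives
$$(M+k)(1-z)+1\ge\tfrac14z^{-k}(1+r)^{-\tau}\ge\tfrac14\exp\Big(\frac{c_1}S(k-Cc_1\tau)\Big)\ge\tfrac14n^{c/S}.$$
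Rearranging proves the stated bound. Dividing that bound by $\log n$ shows that $(\log n)/S$ stays bounded if $M=O(\log n)$.

**Upper bounds.** For $\beta\in(0,1)$, consider EXTRA with a slow correction:
$$X^{t+1}=WX^t-\eta G^t-Z^t,\qquad Z^{t+1}=Z^t+\beta(I-W)X^t,\qquad Z^0=0.$$
It has $B=1-z$ and $A=(1-\lambda z)(1-(1-\beta)z)-\beta z(1-z)$. Assumption 5 is immediate, and Assumption 4 follows from the Jury criterion. With $\mathcal R=(I-zW)^{-1}$,
$$X(z)=-\frac{\eta z}{1-(1-\beta)z}\,\mathcal R\Big(I-\frac{\beta z(1-z)}{1-(1-\beta)z}\mathcal R\Big)^{-1}b .$$

Measure a power series by the sum of the operator norms of its coefficients on $\mathbf1^\perp$. This norm is submultiplicative. The series $\mathcal R$ has norm at most $1/\rho$ in $\ell^2$. By (8), it has norm at most $T=C\log n$ in $\ell^\infty$, and we may assume $T\ge1/\rho$. The scalar series $(1-z)/(1-(1-\beta)z)$ has norm $2$.

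For $\beta=1/(4T)$, the Neumann series bounds the last inverse by $2$ in both norms. The coefficients of $1/(1-(1-\beta)z)$ are at most $1$ and sum to $1/\beta$. Hence $M\le2T$ and $S\le1+8T/\rho$.

Finally, GT has $X^t=-\eta tW^tb$. So (8) gives $M=O(\log n)$, and $S\le1+\sum_tt(1-\rho)^t=O(1)$. ∎

## B Algorithmic Details

**One-message schemes.** We use a state-space description in the style of [22]. Each agent holds a finite list $s_i^t$ of vectors, initially zero. It queries $x_i^t=c^\top s_i^t$, sends $y_i^t=e^\top s_i^t-\eta e_0g_i^t$, and updates
$$s_i^{t+1}=Ks_i^t-\eta u\,g_i^t+v\sum_jW_{ij}y_j^t ,$$
where $K,u,v,c,e,e_0$ are fixed coefficients. Then (2) holds with
$$A=\det(I-zK-z\lambda ve^\top),\qquad B=-\det\begin{pmatrix}I-zK-z\lambda ve^\top&u+\lambda e_0v\\c^\top&0\end{pmatrix}.$$
In each determinant, $\lambda$ multiplies a matrix of rank at most one. Both are therefore affine in $\lambda$, and they remain so after common factors are cancelled.

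**Versions of GUT.** Algorithm 1 of [1] queries gradients at $W_\alpha X^t$. Multiplying (1) by $W_\alpha$ shows that these points obey (2) with the same $A$ and with $B=\ell(1-\mu z)$. This changes neither $\kappa$ nor $\theta$. At $\mu=1/2$, the common factor $1-z/2$ is cancelled, which also changes neither.

The averaging rate is needed for stability. By Appendix A.7, recursion (1) with $\alpha=1$ and an eigenvalue $-1/3$, as on an even ring with uniform weights, is unstable for $\mu>1/5$. Our statements concern the recursion printed in [1]; we have not examined its software implementation.
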